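Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON SUBDIFFERENTIAL CALCULI FOR LIPSCHITZ FUNCTIONS IN $R^l$ AND THE KUHN–TUCKER THEOREM

This note determines all closed-valued subdifferentials of Lipschitz functions of finitely many variables that extend the convex subdifferential and obey the rules for sums, compositions (without convexification) and optimal values. They correspond one-to-one to certain ideals of monotone functions of one variable (Theorem 1). Each of them gives a multiplier rule for problems with inequalities and at most two equations (Theorem 2). With three or more equations the rule holds for exactly one of them, the limiting subdifferential (Theorem 3). No continuity with respect to the point or the function is assumed.

Functions and maps to which a subdifferential is applied are Lipschitz and vanish at the origin. All subdifferentials are taken at the origin unless another point is named. Functions that agree near the origin are identified. We use globally Lipschitz representatives, which exist by McShane's extension theorem. A vector is identified with the linear function it defines, $B(p,\rho)$ is a closed ball, and $a_\pm=\max(\pm a,0)$.

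A rule $D$ that assigns a closed set $Df\subset R^l$ to every function $f$ on every space $R^l$ will be called a **calculus** if it has four properties.

**(A)** For convex $f$, the set $Df$ is the subdifferential of convex analysis.

**(B)** $D(f+g)\subset Df+Dg$, and $D(\lambda f)=\lambda Df$ for $\lambda>0$.

**(C)** $D(f\circ G)\subset\bigcup_{y\in Df}D\langle y,G\rangle$.

**(V)** If $F(t,x)\ge v(t)$ near the origin, and for each small $t$ equality holds at some $x=O(|t|)$, then $Dv\times\{0\}\subset DF$.

The last property says that subgradients of an optimal value are multipliers.

**Problem I.** Minimize $g^0(x)$ under the conditions $g^j(x)\le0$, $j=1,\dots,n$, and $h^i(x)=0$, $i=1,\dots,m$.

Put $\Phi=(g^0,\dots,g^n,h^1,\dots,h^m)$. Let $Y$ be the set of unit vectors $y\in R^{n+1+m}$ with $y_0,\dots,y_n\ge0$. The **Lagrange function** is $\langle y,\Phi\rangle$. We ask for which calculi the following assertion holds.

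$(!)_m$: *whenever the origin is a local solution of a problem I with $m$ equations, there is $y\in Y$ with $0\in D\langle y,\Phi\rangle$.*

If $y_0=0$ is excluded by a regularity condition, this is the Kuhn–Tucker condition ⁽¹⁾.

Kaplan and Rubinshtein ⁽²⁾ carried that condition over to nondifferentiable concave programs by passing repeatedly to directional derivatives. Such iterations reappear in ⁽³,⁴⁾. For nonconvex functions there are competing rules, based on Clarke's subdifferential ⁽⁵⁾, the limiting one ⁽⁶,⁷⁾, that of Michel and Penot ⁽⁸⁾, and Treiman's linear generalized gradient ⁽⁹⁾.

The closest results on choosing among them are Ioffe's theorems on minimality ⁽¹⁰⁾ and uniqueness ⁽¹¹⁾; see also ⁽¹²⁾ for axioms of type (V). Ioffe's theorems assume robustness, that is, stability under passage to the limit from neighbouring points. Here robustness is dropped, all solutions of (A)–(V) are found, and robustness then follows from $(!)_3$. That topology can obstruct the combination of first-order and limiting constructions was shown by Bressan ⁽¹³⁾.

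We need some definitions. A function $f$ is **$\varepsilon$-flat** on $B(p,\rho)$ if $f(x)\ge f(p)-\varepsilon|x-p|$ on this ball. Put
$$\delta_{f,\varepsilon}(r)=\sup\{\rho\in[0,r]:\ f\text{ is }\varepsilon\text{-flat on some }B(p,\rho),\ |p|\le r\}.$$

A **gauge** is a nondecreasing function $\delta(r)\ge0$ of small $r\ge0$ with $\delta(r)=O(r)$. We write $\delta\preceq\delta'$ if $\delta(r)\le C\delta'(Cr)$ for some $C$ and all small $r$.

An **ideal** is a set $I$ of gauges that contains $0$, does not contain $r$, is closed under addition, and contains $\delta$ whenever $\delta\preceq\delta'\in I$. To an ideal we attach the rule
$$D_If=\{\xi:\ \delta_{f-\xi,\varepsilon}\notin I\ \text{ for every }\varepsilon>0\}.\tag{1}$$
If $f-f'$ has Lipschitz constant $\kappa$, then
$$\delta_{f,\varepsilon}\le\delta_{f',\varepsilon+\kappa}.\tag{2}$$
Hence the sets (1) are closed.

The **limiting subdifferential** $\partial f$ consists of the limits of Fréchet subgradients at points tending to the origin. If $\xi$ is a Fréchet subgradient at $p$, then $f-\xi$ is $\varepsilon$-flat on a small ball about $p$. Conversely, flatness on a ball of positive radius about $p$ gives a limiting subgradient at $p$ within $\varepsilon$ of $\xi$, by the sum rule (⁽¹⁴⁾, Chap. 10). Thus $\partial=D_{I_0}$, where $I_0$ is the least ideal, formed by the gauges that vanish near zero.

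**Lemma 1.** *If $|x|+\rho\le r$ and $\rho>2\delta_{f,\varepsilon}(r)$, then $f(x')\le f(x)-\varepsilon\rho/2$ for some $x'\in B(x,\rho)$.*

**Proof.** Let $x'$ minimize $f+\varepsilon|\cdot-x|$ on $B(x,\rho)$. If $|x'-x|\le\rho/2$, then $f$ is $\varepsilon$-flat on $B(x',\rho/2)$, which is impossible. So $|x'-x|>\rho/2$, and the inequality follows.

**Lemma 2.** *Let $D$ be a calculus.*

*a) $D(f+\xi)=Df+\xi$, and $D(f\circ A)\subset A^TDf$ for linear $A$.*

*b) If $f$ has Lipschitz constant $L$, then $Df\subset B(0,L)$.*

*c) Let $F\ge w\circ P$. Suppose that for each small $t$ there is $x=O(|t|)$ with $P(x)=t$ and $F(x)=w(t)$. Then $0\in Dw$ implies $0\in DF$.*

**Proof.** Part a) follows from (A)–(C). In particular, a summand contributes nothing to the components of variables on which it does not depend.

For b), apply (V) and (B) to $f(x)+L|t-x|\ge f(t)$. The $t$-component comes from the convex term alone.

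For c), apply (V) to $F(x)+L|t-P(x)|\ge w(t)$, where $L$ is a Lipschitz constant of $w$. By (B) and (C), zero is the sum of an element of $\{0\}\times DF$ and an element of $D\langle y,t-P(x)\rangle$ for some $y$. The $t$-component of this sum is $y$. Hence $y=0$, the second element vanishes, and $0\in DF$.

The next lemma packs a family of descent paths into one Lipschitz map of finitely many variables. The encoding of scales in its proof is a variant of Assouad's device ⁽¹⁵⁾.

**Lemma 3.** *Let $D$ be a calculus, $0\in Df$ and $\varepsilon>0$. There exist a function $w$ with $0\in Dw$, a Lipschitz map $\Gamma(\tau,t,k)$, constants $c,C>0$ and vectors $k(t)=O(|t|)$ such that, for small $t$ and all $\tau\ge0$, we have $\Gamma(0,t,k(t))=t$ and*
$$w(\Gamma(\tau,t,k(t)))\le w(t)+\min\{C\tau,\ C\delta_{f,\varepsilon}(2|t|)-c\tau\}.\tag{3}$$

**Proof.** The function $f$ is the restriction to $z=0$ of $f(x)-|z|$, where $z\in R^2$. By Lemma 2a there is $\zeta\in R^2$ such that $0\in Dw$ for
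$$w(t)=f(x)-|z|-\langle\zeta,z\rangle,\qquad t=(x,z).$$
Choose a unit vector $e\in R^2$ with $\zeta=|\zeta|e$, and denote $(0,e)$ also by $e$. Then $w(\tau e)\le-\tau$ for $\tau\ge0$. Let $L$ be a Lipschitz constant of $w$, and put $M=\max(3,6L)$.

Fix $t$ and write $R=|t|$, $\delta=\delta_{f,\varepsilon}(2R)$. Starting from $x$, apply Lemma 1 repeatedly with a step $\rho>2\delta$, as long as the steps add up to at most $R$. Join the points linearly and then stand still. Letting $\rho\downarrow2\delta$ and using the Arzelà–Ascoli theorem, we get a 1-Lipschitz path with $x(0)=x$ and
$$f(x(\tau))\le f(x)-\varepsilon\tau/2+(\varepsilon+2L)\delta,\qquad0\le\tau\le R.$$

Define a path $\gamma$ from $t$ in four pieces.

1. On $[0,R]$, follow $x(\tau)$ and rotate $z$ uniformly to $|z|e$ along the shorter arc.
2. On $[R,2R]$, keep $x(R)$ and move the second component linearly to $MRe$.
3. On $[2R,MR]$, move linearly to $t+MRe$.
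4. For $\tau\ge MR$, put $\gamma(\tau)=t+\tau e$.

On the first two pieces, $-|z|-\langle\zeta,z\rangle$ does not increase. The third piece lies within $2R$ of $MRe$, so there $w\le w(t)-MR+3LR\le w(t)-\tau/2$. On the fourth, $w\le w(t)-\tau+2LR\le w(t)-\tau/2$. Thus, with $2c=\min(\varepsilon/4,1/2)$,
$$w(\gamma(\tau))\le w(t)-2c\tau+(\varepsilon+2L)\delta,\qquad\tau\ge0.\tag{4}$$
The function $\beta(\tau)=\gamma(\tau)-t-\tau e$ vanishes at $0$ and for $\tau\ge MR$. It has a Lipschitz constant $\Lambda$ independent of $t$.

Choose $\theta\in(1/2,1)$ and $\kappa>0$ with $2(\kappa+\Lambda(1-\theta))\le c/L$. Let $U\ni0$ be a finite $\kappa$-net in $B(0,\Lambda)$. For a sequence $\omega=(\omega_j)_{j\ge0}$ in $U$ with $\omega_0=0$, let $\beta_\omega$ take the value $\theta^j\omega_j$ at $\theta^j$, be linear between these nodes, and vanish at $0$ and for $\tau\ge1$. All the $\beta_\omega$ have a common Lipschitz constant.

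When $MR\le1$, choose $\omega_j$ within $\kappa$ of $\beta(\theta^j)/\theta^j$, taking $\omega_j=0$ if $\theta^j\ge MR$. Then $|\beta_\omega(\tau)-\beta(\tau)|\le c\tau/L$. Hence (4) holds for the path $t+\tau e+\beta_\omega(\tau)$, with $c$ in place of $2c$.

Take $J$ with $\theta^J\le1/5$. Take orthonormal vectors $b_{u,i}$, for $u\in U\setminus\{0\}$ and residues $i$ modulo $J$, and put $b_{0,i}=0$. Encode $\omega$ by
$$k_\omega=\sum_j\theta^jb_{\omega_j,\,j\bmod J}.$$
Suppose $\omega$ and $\omega'$ first differ at the index $j$. Projecting onto the coordinates with residue $j$ gives
$$|k_\omega-k_{\omega'}|\ge\theta^j\Big(1-\frac{2\theta^J}{1-\theta^J}\Big)\ge\frac{\theta^j}2,$$
whereas $\sup|\beta_\omega-\beta_{\omega'}|\le2\Lambda\theta^j$. So $\beta_\omega(\tau)$ is a Lipschitz function of $(\tau,k_\omega)$. Extend it to a Lipschitz map $b(\tau,k)$ on the whole space.

Put $\Gamma=t+\tau e+b(\tau,k)$, and let $k(t)$ be the code of the sequence chosen for $t$. Then $|k(t)|\le M|t|/(1-\theta)$. The second bound in (3) has been proved. The first holds because $w\circ\Gamma$ is Lipschitz.

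Below we use the function $\chi(d,a)=\operatorname{sign}(a)\,(|a|-d_+)_+$. For $d,\rho\ge0$ it satisfies
$$\chi(d,a+\rho)-\chi(d,a)\ge(\rho-2d)_+.\tag{5}$$

**Lemma 4.** *Let $D$ be a calculus and $0\in Df$. If $\delta_{f,\varepsilon}\preceq\delta_{g,\varepsilon'}$ for some $\varepsilon,\varepsilon'>0$, then $\operatorname{dist}(0,Dg)\le\varepsilon'$. The functions $f$ and $g$ may be defined on different spaces.*

**Proof.** Fix $\eta>0$ and take the objects of Lemma 3. Put
$$\kappa=\eta/C,\qquad d(t)=\frac{C\delta_{f,\varepsilon}(2|t|)}{c\kappa}.$$
Replacing $g$ by $g(\lambda x)/\lambda$ preserves $Dg$ and divides the centres and radii of flat balls by $\lambda$. Taking $\lambda$ small, we may therefore assume that $g$ is $\varepsilon'$-flat on a ball $B(p(t),2d(t))$ with $p(t)=O(|t|)$. If $d(t)=0$, we take $p(t)=0$.

Let $Z$ be the set of vectors $\pi(t)=(t,k(t),p(t),d(t))$ for small $t$, and let $L$ be a Lipschitz constant of $g$. In the independent variables $a$, $x$, $\pi=(t,k,p,d)$, define
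$$F_0=w(t)+g(x)-g(p)+\varepsilon'|x-p|+\eta|a|+L\chi(d,a+|x-p|),$$
$$P=\Gamma\big(\kappa a_-+(L/c)(a_--d)_+,\ t,\ k\big).$$

Let $\pi\in Z$ and $\rho=|x-p|$. Flatness gives $g(x)-g(p)+\varepsilon'\rho\ge-L(\rho-2d)_+$. By (5),
$$F_0\ge w(t)+\eta|a|+L\chi(d,a)\ge w(t)+\eta a_--L(a_--d)_+.$$
If $a_-\le d$, the first bound in (3) gives $w(P)\le w(t)+\eta a_-$. If $a_-\ge d$, the second gives $w(P)\le w(t)-L(a_--d)$. So $F_0\ge w\circ P$ whenever $\pi\in Z$.

Since $F_0-w\circ P$ is Lipschitz, for large $K$ we have everywhere
$$F=F_0+K\operatorname{dist}(\pi,Z)\ge w\circ P.$$
At $a=0$, $x=p(t)$, $\pi=\pi(t)$ we have $P=t$ and $F=w(t)$. Lemma 2c now yields $0\in DF$.

Decompose this zero by (B), and consider only the $a$- and $x$-components. The terms depending on $\pi$ alone contribute nothing. By (C), the term with $\chi$ contributes an element of $D(\sigma d+\mu a+\mu|x-p|)$ for some numbers $\sigma,\mu$. Its $a$-component is $\mu$, and by Lemma 2a,b its $x$-component has norm at most $|\mu|$.

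The only other contribution to the $a$-component comes from $\eta|a|$, so $|\mu|\le\eta$. The $x$-component then shows that some $\xi\in Dg$ has $|\xi|\le\varepsilon'+\eta$. Since $\eta$ is arbitrary, the lemma is proved.

**Theorem 1.** *For a rule $D$ to be a calculus it is necessary and sufficient that $D=D_I$ for some ideal $I$. This ideal is unique, and larger ideals give smaller calculi. In particular, $\partial$ is the largest calculus.*

**Sufficiency.** For convex $f$ and $\xi\in\partial f$ we have $\delta_{f-\xi,\varepsilon}=r$. Also $D_I\subset D_{I_0}=\partial$. This gives (A).

In the situation of (V), if $v-\xi$ is $\varepsilon$-flat on $B(t,\rho)$, then $F-(\xi,0)$ is $\varepsilon$-flat on $B((t,x),\rho)$, where $x$ is the corresponding point of equality. This gives (V).

For (C), let $L\ge1$ be a Lipschitz constant of $f$ and $G$, and let $\varepsilon\le1/2$. Suppose $f\circ G-\xi$ is $\varepsilon$-flat on $B(p,\rho)$, with $|p|\le r$ and $0<\rho\le r$. Put $N=L^2/(\varepsilon\rho)$. Let $(x,u)$ minimize
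$$f(u)-\langle\xi,x\rangle+N|u-G(x)|^2+2\varepsilon|x-p|$$
over $x\in B(p,\rho)$ and all $u$. Since $f(u)+N|u-G(x)|^2\ge f(G(x))-\varepsilon\rho/4$, comparison with $(p,G(p))$ gives $|x-p|\le\rho/4$.

Put $y=2N(G(x)-u)$. Varying $u$ and $x$ separately, we obtain
$$f(u')-f(u)\ge\langle y,u'-u\rangle-N|u'-u|^2,$$
$$\langle y,G(x')-G(x)\rangle-\langle\xi,x'-x\rangle\ge-NL^2|x'-x|^2-2\varepsilon|x'-x|,$$
the latter for $|x'-x|\le\rho/2$. Hence $|y|\le L$, and $x$ and $u$ are $O(r)$. On the balls of radius $\varepsilon^2\rho/L^4$ about $u$ and $x$, the function $f-y$ is $\varepsilon$-flat and $\langle y,G\rangle-\xi$ is $3\varepsilon$-flat, respectively.

Replace $y$ by the nearest point of a finite $\varepsilon$-net $Q$ in $B(0,L)$. We get
$$\delta_{f\circ G-\xi,\varepsilon}\preceq\sum_{y\in Q}\min\{\delta_{f-y,2\varepsilon},\ \delta_{\langle y,G\rangle-\xi,(3+L)\varepsilon}\}.$$
If $\xi\in D_I(f\circ G)$, then for some $y_\varepsilon\in Q$ both gauges under the minimum lie outside $I$. By (2), any limit point $y$ of $y_\varepsilon$ as $\varepsilon\to0$ satisfies $y\in D_If$ and $\xi\in D_I\langle y,G\rangle$.

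Finally, apply (C) to the function $f(u)+v$ and the map $x\mapsto(x,g(x))$. By (1), the subdifferential of this function lies in $D_If\times\{1\}$, so the sum rule follows. Positive homogeneity is immediate from (1).

**Necessity.** Suppose $0\notin\partial f$. Then $\delta_{f,\varepsilon}$ vanishes near zero for some $\varepsilon$. If $0\in Df$, Lemma 4 applied to $g(x)=x$ and $\varepsilon'=1/2$ gives a contradiction. Subtracting linear functions, we conclude that $D\subset\partial$.

Define
$$I=\{\delta:\ \delta\preceq\delta_{g,\varepsilon}\text{ for some }g\text{ and }\varepsilon>0\text{ with }\operatorname{dist}(0,Dg)>\varepsilon\}.$$
If $0\in Df$, then no $\delta_{f,\varepsilon}$ belongs to $I$, by Lemma 4. If $0\notin Df$, then $\delta_{f,\varepsilon}\in I$ for small $\varepsilon$, since $Df$ is closed. Thus $D$ is given by (1). Taking $f=0$ shows that $r\notin I$, and taking $g(x)=x$ shows that $0\in I$.

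It remains to treat sums. Let $\operatorname{dist}(0,Dg_i)>\varepsilon_i$ for $i=1,2$. After multiplying the $g_i$ by positive constants, we may assume $\varepsilon_1=\varepsilon_2=\varepsilon$. Put
$$g(x_1,x_2,s)=\min\{g_1(x_1)+s_+,\ g_2(x_2)+s_-\}.$$
We have $D\min\subset\partial\min=\{(1,0),(0,1)\}$. So (B) and (C) give $\operatorname{dist}(0,Dg)>\varepsilon$.

Let $L$ be a common Lipschitz constant of the $g_i$. For $|p|\le r$, the function $g$ equals $g_1(x_1)$ on the ball of radius $r$ about $(p,0,-(3L+1)r)$. Hence $\delta_{g_1,\varepsilon}\preceq\delta_{g,\varepsilon}$, and likewise for $g_2$. Therefore $I$ is closed under addition.

**Uniqueness.** For a gauge $\delta$ put
$$\Delta(s)=\frac1s\int_s^{2s}\delta(u)\,du\quad(s>0),\qquad\Delta(s)=0\quad(s\le0).\tag{6}$$
Near zero this function is nondecreasing and Lipschitz, and $\delta(s)\le\Delta(s)\le\delta(2s)$ for $s>0$.

Let $f(s,a)=\chi(\Delta(s),a)$. It vanishes on a ball about $(s,0)$ whose radius is a fixed multiple of $\Delta(s)$. By (5), for $\varepsilon\le1/2$ an $\varepsilon$-flat ball centred at $(s,a)$ has radius at most $4\Delta(s)$. Thus $\delta\preceq\delta_{f,\varepsilon}\preceq\delta$ for these $\varepsilon$, and $0\in D_If$ exactly when $\delta\notin I$. The theorem is proved.

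Two consequences show what this family contains. The first identifies the place of the construction of ⁽²⁾.

**Corollary 1.** *Let $f$ have a directional derivative $f_0$ at the origin. Then $Df\supset\partial f_0$ for every calculus, with equality for the ideal $\{\delta:\delta=o(r)\}$.*

**Proof.** Let $\xi$ be a Fréchet subgradient of $f_0$ at some point $x^1$, so that $f_0-\xi$ is $\varepsilon$-flat on a ball $B(x^1,\rho)$ with $\rho>0$. On $B(sx^1,s\rho)$, the function $f-\xi$ falls below its value at the centre by at most $\varepsilon s\rho+o(s)$. Lemma 1 gives $r\preceq\delta_{f-\xi,3\varepsilon}$. So $\xi\in Df$, and the inclusion follows by closedness.

Conversely, if $\delta_{f-\xi,\varepsilon}$ is not $o(r)$, a sequence of rescaled flat balls converges to an $\varepsilon$-flat ball of $f_0-\xi$ of positive radius. Since $f_0$ is homogeneous, $\operatorname{dist}(\xi,\partial f_0)\le\varepsilon$.

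When $f_0$ is directionally differentiable at $x^1$, the vectors $\xi$ used here are the linear minorants of the second iterated derivative of ⁽²⁾. The calculus of this ideal is in substance Treiman's ⁽⁹⁾.

**Corollary 2.** *The restrictions of calculi to semialgebraic functions correspond one-to-one to the upward closed sets of rational numbers $q>1$, the empty set included.*

**Proof.** For semialgebraic $f$, the gauge $\delta_{f-\xi,\varepsilon}$ either vanishes near zero or is asymptotic to $cr^q$ with $c>0$ and rational $q\ge1$. So only the set $\{q:r^q\in I\}$ matters. Every upward closed set of rationals $q>1$ arises from the ideal that it generates. The functions $\chi(s_+^q,a)$ distinguish different sets.

We return to problem I. Note that $(!)_m$ implies $(!)_{m-1}$. Indeed, adjoin a new variable $z$ and the equation $z=0$; its multiplier must vanish.

**Theorem 2.** *Assertion $(!)_m$ holds for every calculus if $m\le2$.*

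**Proof.** Let $m=2$ and $D=D_I$. Suppose that $0\notin D\langle y,\Phi\rangle$ for all $y\in Y$. By (2) and the compactness of $Y$, there are $\varepsilon>0$ and $\delta\in I$ such that
$$\delta_{\langle y,\Phi\rangle,\varepsilon}\le\delta\qquad(y\in Y).\tag{7}$$
Since $r\notin I$, there are $r_k<k^{-2}$ with $\delta(kr_k)<r_k/k$. Along a subsequence, $\Phi(r_kx)/r_k$ converges locally uniformly to a Lipschitz map $\Psi=(\psi^0,\dots,\psi^n,\Theta)$, where $\Theta$ has values in the plane. Passing to the limit in Lemma 1, for all $y\in Y$, $x$ and $\rho>0$ we find $x'\in B(x,\rho)$ with
$$\langle y,\Psi(x')-\Psi(x)\rangle\le-\varepsilon\rho/2.\tag{8}$$

Let $Q$ be a set of the form $\{v:v_j\le\alpha_j,\ j=0,\dots,n;\ (v_{n+1},v_{n+2})=b\}$, and put $\varphi(x)=\operatorname{dist}(\Psi(x),Q)$. If $\varphi(x)>0$, the unit vector $y$ pointing from the nearest point of $Q$ to $\Psi(x)$ belongs to $Y$. Then (8) gives $\varphi(x')\le\varphi(x)-\varepsilon\rho/2+O(\rho^2)$.

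Consequently, for any $x_0$, a minimizer of $\varphi+(\varepsilon/3)|\cdot-x_0|$ is a zero of $\varphi$. It lies within $C\varphi(x_0)$ of $x_0$, where $C=3/\varepsilon$. We draw two conclusions.

First, there is $x^*$ with $\Theta(x^*)=0$ and $\psi^j(x^*)\le-1$ for all $j$.

Second, taking the $\alpha_j$ large, for any $x$ and $b$ we can solve $\Theta(x')=b$ with $|x'-x|\le C|b-\Theta(x)|$. By subdivision and the Arzelà–Ascoli theorem, every Lipschitz plane path of length $\ell$ from $\Theta(x)$ then lifts to a path from $x$ of length at most $C\ell$ (compare ⁽¹⁶⁾).

Choose $R>0$ so small that all $\psi^j\le-1/2$ on $B=B(x^*,9CR)$. Identify the plane with $\mathbb C$ and take an integer $N$. Starting from $x^*$, lift the segment $[0,R/N]$, followed by $N$ turns of the circle of radius $R/N$ about zero. Let $x_i$ be the point reached after $i$ turns. From each $x_i$ lift the segment $[R/N,R]$, and call the endpoint $z_i$. All these paths lie in $B$.

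The ball $B$ does not depend on $N$. So for large $N$ there are $i<j$ with $|z_i-z_j|\le R/(2L)$, where $L$ is a Lipschitz constant of $\Theta$. On the segment $[z_i,z_j]$, the map $\Theta$ stays within $R/2$ of the point $R$. Hence the loop
$$x_i\to x_j\to z_j\to z_i\to x_i$$
lies in $B$, and its image under $\Theta$ avoids zero and has winding number $j-i\ne0$.

The same is true for the map $(h^1,h^2)(r_kx)/r_k$ when $k$ is large. Since $B$ is simply connected, this map vanishes at some $x\in B$. The point $r_kx$ satisfies both equations and all the inequalities $g^j<0$, including $j=0$. This contradicts the local optimality of the origin.

**Theorem 3.** *Let $m\ge3$. For a calculus $D$ to satisfy $(!)_m$ it is necessary and sufficient that $D=\partial$.*

**Sufficiency** is known ⁽⁶,⁷⁾. It also follows from the preceding proof. For $I=I_0$, the gauge in (7) vanishes near zero, so (8) holds locally for $\Phi$ itself. Minimizing $\varphi+(\varepsilon/3)|\cdot|$ with $b=0$ and small negative $\alpha_j$ gives a better feasible point, whatever the number of equations.

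**Necessity.** Consider the homogeneous Lipschitz maps
$$S(z)=\frac{z^2}{|z|}\quad(z\in\mathbb C),\qquad T(z_1,z_2)=\frac{(|z_1|^2-|z_2|^2,\ 2z_1\bar z_2)}{\sqrt{|z_1|^2+|z_2|^2}}.$$
The second is the cone over the Hopf fibration $S^3\to S^2$. Both maps preserve the norm and are surjective. Away from the origin they are smooth submersions.

Therefore each of them, denoted by $G$, satisfies $0\notin\partial\langle\mu,G\rangle$ for all $\mu\ne0$. Indeed, the gradients off the origin are bounded away from zero, and the origin is not a minimum of the homogeneous function $\langle\mu,G\rangle$. By (B) and (C), this property survives products with identity maps and compositions. So it holds for
$$H=T\circ(T\times\mathrm{id}_R)\circ(S\times\mathrm{id}_{R^3}):R^5\to R^3.$$

The restriction of $H$ to $S^4$ is a self-map of degree two followed by a map $S^4\to S^2$. Since $\pi_4(S^2)=\mathbb Z/2$ (⁽¹⁷⁾, Chap. 4), this restriction is null-homotopic. Extending it over the unit ball and approximating, we obtain a Lipschitz map $\tilde H:R^5\to R^3$ that has no zeros and equals $H$ outside the ball. Put $E=\tilde H-H$.

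Now let $D=D_I$ with $I\ne I_0$. Then $I$ contains a gauge $\delta$ that is positive for $r>0$. Define $\Delta$ by (6), and put
$$h(s,x)=H(x)+\Delta(s)E\big(x/\Delta(s)\big)\quad(s>0),\qquad h(s,x)=H(x)\quad(s\le0).$$
This map is Lipschitz, because $E$ is Lipschitz and has compact support. For $s>0$ it equals $\Delta\tilde H(x/\Delta)$ and does not vanish. Hence the origin minimizes $-s$ under the three equations $h=0$.

Consider a Lagrange function $\mathcal L=-y_0s+\langle\mu,h\rangle$ with $(y_0,\mu)\ne0$. If $\mu=0$, it is a nonzero linear function, and $0\notin D\mathcal L$.

Let $\mu\ne0$. Choose $\varepsilon$ for which $\delta_{\langle\mu,H\rangle,\varepsilon}$ vanishes near zero. Suppose that $\mathcal L$ is $(\varepsilon/4)$-flat on a ball of radius $\rho\le r$ whose centre has norm at most $r$, with $r$ small. Keep $s$ fixed and move $x$ by Lemma 1 applied to $\langle\mu,H\rangle$. We get
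$$-\varepsilon\rho/4\le-\varepsilon\rho/2+2|\mu|\,\Delta(r)\sup|E|.$$
Thus $\delta_{\mathcal L,\varepsilon/4}\preceq\delta\in I$, and again $0\notin D\mathcal L$. So $(!)_3$ fails, and with it $(!)_m$ for all $m\ge3$. The theorem is proved.

We close with the limits of these results. If the sets $Df$ are not required to be closed, the proof of Theorem 1 shows that their closures are given by (1). The subdifferentials of Clarke and of Michel and Penot exceed $\partial$ on the function $-|x|$, so they are not calculi in our sense, and the theorems say nothing about them. The necessity in Theorem 3 concerns the subdifferential of the whole Lagrange function. It is not asserted for the weaker rule in which each constraint is differentiated separately.

## REFERENCES

1. H. W. Kuhn, A. W. Tucker, Proc. Second Berkeley Symp. on Math. Stat. and Prob., 1951, p. 481.
2. A. A. Kaplan, G. Sh. Rubinshtein, *On the Kuhn–Tucker theorem*, Dokl. Akad. Nauk SSSR, 1969.
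3. Yu. Nesterov, Math. Program., 104 (2005), p. 669.
4. H. Gfrerer, Set-Valued Var. Anal., 27 (2019), p. 819; H. Gfrerer, J. J. Ye, arXiv:1906.09558.
5. F. H. Clarke, Math. Oper. Res., 1 (1976), p. 165.
6. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, I, II, Springer, 2006.
7. A. Ya. Kruger, Siberian Math. J., 26 (1985), p. 370.
8. A. D. Ioffe, Math. Programming, 58 (1993), p. 137.
9. J. S. Treiman, SIAM J. Optim., 5 (1995), p. 670; SIAM J. Control Optim., 37 (1999), p. 1313.
10. A. D. Ioffe, Trans. Amer. Math. Soc., 281 (1984), p. 389.
11. A. D. Ioffe, Adv. Math. Econ., 12 (2009), p. 71; Adv. Nonlinear Anal., 1 (2012), p. 47.
12. J.-P. Penot, *Calculus Without Derivatives*, Springer, 2013.
13. A. Bressan, SIAM J. Control Optim., 45 (2007), p. 2054.
14. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
15. P. Assouad, Bull. Soc. Math. France, 111 (1983), p. 429.
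16. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Geom. Funct. Anal., 9 (1999), p. 1092.
17. A. Hatcher, *Algebraic Topology*, Cambridge Univ. Press, 2002.
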